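\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\layer}{\mathbf{\Phi}}
\newcommand{\KAN}{\mathbf{KAN}}
\newcommand{\RELU}{\mathbf{ReLU}}
\newcommand{\nin}{{n_{\mathrm{in}}}}
\newcommand{\nout}{{n_{\mathrm{out}}}}

\title{Flattening Piecewise Linear Kolmogorov Arnold Networks\\ into ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piecewise linear Kolmogorov Arnold Networks (KANs) and ReLU networks can be
converted into one another exactly, with control of depth and width
\citep{schoots}. We give a short, self-contained proof of this theorem.
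Its one substantial step flattens a polygonal curve from left to right, using
one neuron per segment. For KANs of width $n$ with $k\ge1$ breakpoints per
activation function, the proof also lowers the width of the ReLU network from
$n^2(k+1)$ to $n^2k+n$, which is optimal for a single layer.
\end{abstract}

\section{INTRODUCTION}

An exact translation between two architectures lets results about either one be
used for the other. Kolmogorov Arnold Networks \citep{liu} put a learnable
univariate function on each edge, whereas a ReLU network puts one fixed function
on each node. \citet{schoots} showed that, when the edge functions are piecewise
linear, the two designs compute the same maps. In quantitative form, their main
theorem reads
\begin{equation}\label{eq:main}
 \KAN(L,n,k)\subseteq\RELU\bigl(L+1,n^2(k+1)\bigr)
 \subseteq\KAN\bigl(L+1,n^2(k+1),1\bigr),
\end{equation}
where the arguments are depth, width and breakpoints per activation function.

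This paper gives a simpler proof (Section~\ref{sec:convert}). The work lies in the
first inclusion. Existing direct proofs write down a formula for each edge,
verify it by a telescoping computation, deal with its linear term, and then
assemble the edges into a layer. We view all edges leaving a node as a single
curve, and subtract neurons from that curve until it is constant. There is then
no formula to verify, no separate linear term, and no block matrix. The argument
takes four sentences (Lemma~\ref{lem:flatten}), and the passage to a whole
network needs only a sum and a change of brackets.

The shorter proof also gives a narrower network, of width $n^2k+n$ for $k\ge1$.
We show separately that some KAN layers need every one of these neurons
(Section~\ref{sec:efficiency}). That lower bound plays no part in the proof
of~\eqref{eq:main}.

All equalities between networks below hold on the entire input space.

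\section{RELATED WORKS}

Expanding a linear spline in shifted ReLUs is classical; it is the degree one
case of the truncated power basis \citep{deboor}. The particular neurons we use,
one facing left and the others facing right, appear in
\citet[Proposition~1]{yarotsky}. He states the scalar case of
Lemma~\ref{lem:flatten} without proof, and uses it to replace a piecewise linear
activation by ReLUs at equal depth. Applied to each edge of a KAN, his formula
gives the width $n^2(k+1)$ for $k\ge1$. Our proof of the lemma is ordinary
triangular elimination.

\citet{schoots} treat in turn one edge, one output, one layer and the network,
with two block matrix computations in between. Their calculation for one edge
lets the first hidden neuron pass its input unchanged, which a ReLU does only
for nonnegative inputs. The closest later proof is that of
\citet[Proposition~5.4]{su}. They build a candidate from the intercept and slope
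jumps of each edge, check its derivative on each interval, and spend two further
neurons per input. Their width is $n^2k+2n$, which meets the bound
in~\eqref{eq:main} when $n\ge2$.

For splines of general degree, conversions to networks with powers of ReLU are
given by \citet{wang} and \citet{qiu}. \citet{actor} and \citet{southworth}
share neurons among the edges leaving a node. They work with a common grid on a
bounded interval, and cite the truncated power basis theorem. \citet{su} also
share neurons when the grid is common, and pool the breakpoints at a node in
order to count linear regions. Our contribution is to run the elimination
directly on the pooled, vector-valued function, so that one step does the work of
the several above and gives the sharp width.

\section{BACKGROUND}

This section fixes notation for the two architectures.

A function $\gamma\colon\R\to\R^d$ is \textbf{piecewise linear} if finitely many
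points cut $\R$ into closed intervals, called \emph{segments}, on each of which
$\gamma$ is affine. In particular $\gamma$ is continuous, as any function
computed by a ReLU network must be. Its \emph{breakpoints} are the points where
its slope changes.

\begin{definition}
A \emph{KAN layer} is a map $\layer\colon\R^\nin\to\R^\nout$ of the form
\[
 \layer(x)=\sum_{p=1}^{\nin}\phi_p(x_p),\qquad
 \phi_p=(\phi_p^1,\dots,\phi_p^{\nout})\colon\R\to\R^\nout .
\]
The scalar functions $\phi_p^q$ are its \emph{activation functions}, and we call
the curves $\phi_p$ its \emph{columns}. A \emph{KAN} with $L\ge1$ layers is a
composition $\layer_{L-1}\circ\dots\circ\layer_0$ of KAN layers
$\layer_\ell\colon\R^{n_\ell}\to\R^{n_{\ell+1}}$. It is \emph{piecewise linear}
if all its activation functions are.
\end{definition}

\begin{definition}
A \emph{feedforward network} with $L\ge1$ layers is a composition
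\[
 A_{L-1}\circ\sigma_{L-1}\circ\dots\circ A_1\circ\sigma_1\circ A_0,
\]
where each $A_\ell\colon\R^{n_\ell}\to\R^{n_{\ell+1}}$ is affine and each
$\sigma_\ell$ applies a univariate activation function to every coordinate.
Its hidden layers have $n_1,\dots,n_{L-1}$ neurons. It is a \emph{ReLU network}
if every activation function is $\relu(s)=\max\{s,0\}$.
\end{definition}

For both architectures the \textbf{width} is $\max\{n_0,\dots,n_L\}$.

\section{TRANSLATING IN BOTH DIRECTIONS}\label{sec:convert}

We prove the two conversions and then read off the class embeddings.
Theorems~\ref{thm:to-kan}, \ref{thm:to-relu} and~\ref{thm:embed} correspond to
the theorems with the same numbers in \citet{schoots}.

\subsection{Each ReLU Network Is Already a KAN}

This direction is immediate, and the argument is that of \citet{schoots}.

\begin{theorem}\label{thm:to-kan}
A feedforward network with activation functions in a family $\mathcal F$ equals
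a KAN whose activation functions are affine or lie in $\mathcal F$. A ReLU
network equals a KAN of the same depth and layer dimensions whose activation
functions have at most two segments.
\end{theorem}

\begin{proof}
An affine map $A(x)=Wx+B$ is the KAN layer with $\phi_p^q(s)=W_{qp}s+B_q/\nin$.
A coordinatewise map is a KAN layer with $\phi_p^q=0$ for $p\ne q$. This gives
the first claim. For the second, $A\circ\relu$ is the single KAN layer with
$\phi_p^q(s)=W_{qp}\relu(s)+B_q/\nin$.
\end{proof}

\subsection{Each KAN Flattens to a ReLU Network}

As an example, take the layer $\gamma(s)=(|s|,|s-1|)$, with one input and two
outputs. Subtracting $(1,1)\relu(-s)$ makes it constant on $(-\infty,0]$.
Subtracting $(1,-1)\relu(s)$ next makes it constant on $(-\infty,1]$. Subtracting
$(0,2)\relu(s-1)$ then leaves the constant $(0,1)$ on all of $\R$. The same
procedure flattens any piecewise linear curve.

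\begin{lemma}\label{lem:flatten}
Let $t_1<\dots<t_m$, with $m\ge1$, cut $\R$ into closed segments $I_0,\dots,I_m$,
listed from left to right. Put
\[
 h_0(s)=\relu(t_1-s),\qquad h_j(s)=\relu(s-t_j)\quad(1\le j\le m).
\]
If $\gamma\colon\R\to\R^d$ is affine on each segment, then
$\gamma=c+\sum_{j=0}^m v_jh_j$ for some $c,v_0,\dots,v_m\in\R^d$.
\end{lemma}

\begin{proof}
The function $h_j$ is affine on every segment, has slope $\pm1$ on $I_j$, and is
zero on all earlier segments. For $j=0,\dots,m$ in turn, subtract from what
remains of $\gamma$ the multiple $v_jh_j$ that makes it constant on $I_j$. This
changes nothing on the earlier segments. The final remainder is therefore
constant on every segment, and it is a single constant $c$ because adjacent
segments share a point.
\end{proof}

\begin{theorem}\label{thm:to-relu}
Let $f=\layer_{L-1}\circ\dots\circ\layer_0$ be a piecewise linear KAN with layer
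dimensions $n_0,\dots,n_L$ and at most $k+1$ segments per activation function.
Then $f$ equals a ReLU network with $L+1$ layers. The hidden layer that replaces
$\layer_\ell$ has at most $n_\ell(kn_{\ell+1}+1)$ neurons if $k\ge1$, and
$2n_\ell$ neurons if $k=0$.
\end{theorem}

\begin{proof}
Each of the $n_\ell$ columns of $\layer_\ell$ has at most $kn_{\ell+1}$
breakpoints. Apply Lemma~\ref{lem:flatten} to each column, cutting at its
breakpoints, or at $0$ if it has none. Summing over the columns shows that
$\layer_\ell(x)$ is an affine function of the stated number of neurons
$\relu(\pm(x_p-t))$. That is, $\layer_\ell=C_\ell\circ\relu\circ D_\ell$ with
$C_\ell$ and $D_\ell$ affine. Hence
\[
 f=C_{L-1}\circ\relu\circ(D_{L-1}\circ C_{L-2})\circ\dots\circ
 \relu\circ(D_1\circ C_0)\circ\relu\circ D_0,
\]
and each map in brackets is affine.
\end{proof}

The proof does not need the values of the weights, but the construction is
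explicit. If $a_j\in\R^d$ is the slope of $\gamma$ on $I_j$, the subtractions
produce
\[
 v_0=-a_0,\qquad v_1=a_1,\qquad v_j=a_j-a_{j-1}\ \ (j\ge2),\qquad c=\gamma(t_1).
\]

\subsection{The Resulting Class Embeddings}

Write $\KAN(L,n,k)$ for the set of functions computed by piecewise linear KANs
with $L$ layers, width at most $n$, and at most $k+1$ segments per activation
function. Write $\RELU(L,n)$ for the set computed by ReLU networks with $L$
layers and width at most $n$.

\begin{theorem}\label{thm:embed}
Let $L,n\ge1$ and $k\ge0$. Put $w=n^2k+n$ if $k\ge1$, and $w=2n$ if $k=0$. For
every $N\ge w$,
\[
 \KAN(L,n,k)\subseteq\RELU(L+1,N)\subseteq\KAN(L+1,N,1).
\]
In particular, \eqref{eq:main} holds whenever $(n,k)\ne(1,0)$.
\end{theorem}

\begin{proof}
The two inclusions are Theorems~\ref{thm:to-relu} and~\ref{thm:to-kan}.
Moreover, $w\le n^2(k+1)$ unless $(n,k)=(1,0)$.
\end{proof}

This covers every case in which~\eqref{eq:main} is true. For $(n,k)=(1,0)$ the
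identity belongs to $\KAN(L,1,0)$, while a ReLU network of width one with a
hidden layer is constant on a half-line. It is also necessary to include the
input dimension in the width, as \citet{schoots} do implicitly when they count
$n^2$ activation functions per layer. Otherwise $|x_1|+|x_2|+|x_3|$ would belong
to $\KAN(1,1,1)$, although it bends along three planes and so cannot be computed
by one hidden layer of two neurons.

\section{EFFICIENCY OF THE TRANSLATION}\label{sec:efficiency}

We now show that the width $n^2k+n$ cannot be lowered when $L=1$. The need for one
neuron per breakpoint was noted for KANs by \citet{wang}. The other $n$ neurons
are forced by the rank of a linear map. Separating the bends of a shallow network
from its affine part is the method of \citet{dereich}, and the role of the rank
for vector outputs appears in \citet[Appendix~B]{grillo} and
\citet[Section~5]{lindsey}. We apply these ideas to one explicit layer.

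\begin{proposition}\label{prop:sharp}
For all $n,k\ge1$, we have $\KAN(1,n,k)\not\subseteq\RELU(2,n^2k+n-1)$.
\end{proposition}

\begin{proof}
Choose pairwise disjoint $k$-element sets $S_1,\dots,S_n\subset\R$ and a number
$M>n^2k$. With $e_1,\dots,e_n$ the standard basis of $\R^n$, the map
\begin{equation}\label{eq:hard}
 \layer(x)=Mx+\sum_{p,q=1}^n\ \sum_{t\in S_q}|x_p-t|\,e_q
\end{equation}
belongs to $\KAN(1,n,k)$. Call the $n^2k$ distinct hyperplanes $\{x_p=t\}$
occurring here \emph{marked}.

Suppose that $\layer=c+\sum_{i=1}^N v_i\relu(g_i)$ with $g_i\colon\R^n\to\R$
affine. We may assume that no $g_i$ is constant. Consider the finitely many
hyperplanes $H$ that are marked or are the zero set of some $g_i$. For each, fix
an affine function $\lambda_H$ with zero set $H$, taking $\lambda_H=x_p-t$ if $H$
is marked. Let $N_H$ count the indices $i$ for which $g_i$ has zero set $H$.
Each such $g_i$ is a multiple $\alpha\lambda_H$, and
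$\relu(\alpha\lambda_H)=\frac12(|\alpha||\lambda_H|+\alpha\lambda_H)$. Grouping
the neurons by hyperplane gives
\begin{equation}\label{eq:grouped}
 \layer=c+\sum_H\bigl(u_H|\lambda_H|+w_H\lambda_H\bigr),\qquad u_H,w_H\in\R^n,
\end{equation}
where $u_H=0$ if $N_H=0$, and $w_H=\pm u_H$ if $N_H=1$.

Near a point of $H$ that lies on none of the other hyperplanes, every term
of~\eqref{eq:hard} and~\eqref{eq:grouped} is affine apart from the multiples of
$|\lambda_H|$. These multiples must therefore agree. So $u_H$ is the
corresponding basis vector $e_q$ if $H$ is marked, and $u_H=0$ otherwise. In
particular $N_H\ge1$ for every marked $H$. Cancelling the absolute values and
taking linear parts yields
\[
 M\,\mathrm{Id}=\sum_H w_H(\nabla\lambda_H)^{T}.
\]
A term with $N_H=1$ has operator norm $1$ if $H$ is marked, and is zero
otherwise. The sum $E$ of these terms thus has norm at most $n^2k<M$, so
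$M\,\mathrm{Id}-E$ has rank $n$. This matrix is the sum of the terms with
$N_H\ge2$, each of rank at most one, so there are at least $n$ of them. Therefore
\[
 N=\sum_H N_H\ge\#\{H:N_H\ge1\}+\#\{H:N_H\ge2\}\ge n^2k+n.\qedhere
\]
\end{proof}

\section{CONCLUSION}

Any proof of~\eqref{eq:main} has to cover the case $L=n=1$, which says that a
univariate function with $k+1\ge2$ segments needs only $k+1$ neurons. Flattening
proves that case without computation, and works unchanged for vector-valued
functions. Since a KAN layer is a sum of such functions, the full theorem follows
at once, with a width that is optimal for one layer.

\subsection{Limitations and Open Questions}

The simplification lies in the argument; the neurons themselves are the
classical ones. The proof of Proposition~\ref{prop:sharp} shows that, with one
hidden layer, a neuron at each breakpoint cannot in general be avoided.

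We have counted layers and neurons, as~\eqref{eq:main} does, and make no claim
about the number of nonzero weights in the products $D_{\ell+1}\circ C_\ell$.
The lower bound concerns $L=1$ only. A deeper ReLU network need not imitate the
KAN layer by layer, and we do not know the optimal width for $L\ge2$.

\end{document}
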